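\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,natbib,amsthm}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\mon}{\mathrm{mon}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\seq}{\mathrm{seq}}
\newcommand{\proofend}{\hfill$\square$}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{Information bounds and efficient designs for covariance parameters
of shifted Ornstein-Uhlenbeck sheets measured on arbitrary sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal designs for the correlation parameters of an Ornstein-Uhlenbeck
sheet have been studied on monotonic sets and on grids, where the
covariance matrix has an explicit inverse. We remove the restriction on the
shape of the design. For a sheet in $d\ge2$ variables observed without
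error at any $n$ fixed points, the Fisher information matrix of the
logarithms of the $d$ correlation parameters has trace at most $3n\log n$,
in every dimension and for all parameter values. For
$n\ge\max\{12d,d^{1+\eta}\}$ with a fixed $\eta>0$, it follows that unions
of small factorial designs are D-optimal up to a constant factor, and that
the best D-efficiency of monotonic designs has exact order
$1/\min\{d,\log n\}$. In the plane this efficiency lies asymptotically
between $\sqrt{15}/6$ and $\sqrt3/2$, and it approaches $\sqrt3/2$ under
strong correlation. For the same sample sizes, and for parameters within a
factor two of each other, we also find the exact order of the gain from
sequential designs, together with the minimax estimation rates for
monotonic, fixed and sequential designs.
\end{abstract}

\section{Introduction}

The correlation parameters of a Gaussian random field describe how fast the
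field varies along each input. They have to be estimated in most
applications of kriging, from spatial monitoring to computer experiments,
and the accuracy of the estimates depends strongly on the design. For the
Ornstein-Uhlenbeck (OU) process this design problem was treated by
\citet{KS} and \citet{ZB}. \citet{BS} moved to the plane. They computed the
Fisher information of an OU sheet observed on a monotonic set and showed
that no design of this class is optimal for the correlation parameters.
Rectangular grids were treated by \citet{BSS}. Both papers rest on an
explicit inverse of the covariance matrix, and \citet{BS} expressly leave
general designs aside. Thus two basic questions remained. How much can $n$
observations tell about the correlation parameters, and what part of this
does a monotonic design collect?

In this paper we consider all designs, in any number $d$ of variables. Our
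main result is that the trace of the information on the logarithmic
correlation parameters never exceeds $3n\log n$ for a fixed design. With a
companion bound for sequential designs and matching constructions, it shows
that the optimal information per parameter has order $n/d$ times
\[
1,\qquad \min\{d,\log n\},\qquad \min\{d,\lambda+\log n\}
\]
for monotonic, fixed and sequential designs, respectively. Here $\lambda$
is the sum of the side lengths of the design region, measured in
correlation lengths. These orders are proved for error-free observations
and $n\ge\max\{12d,d^{1+\eta}\}$, with constants depending only on
$\eta>0$. The third also requires the scaled side lengths to agree within a
factor two. For fixed $d$ and large $n$ we obtain explicit constants, which
become exact under strong correlation.

Earlier work on general designs is of a different kind. \citet{ZS} optimize
the information numerically, and \citet{Bachoc} studies perturbed grids on
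growing domains. The asymptotic results of \citet{Ying} for the OU sheet on
a grid, and of \citet{QBL} for the Gaussian kernel, concern given sampling
schemes in a fixed dimension. Sequential learning of covariance parameters
is considered by \citet{KG} and \citet{GOH}, and \citet{TMP} use the Fisher
information of the length-scales as a diagnostic in high dimensions. We
know of no published result which determines the order of the optimal
information over all designs jointly in $n$ and $d$.

Section \ref{sec2} describes the model, and Section \ref{sec3} gives an
example showing why monotonic sets lose information. Sections \ref{sec4}
and \ref{sec5} treat fixed and sequential designs. In Section \ref{sec6} we
pass from information to estimation error. Section \ref{sec7} illustrates
the results and Section \ref{sec8} lists what remains open. The proofs are
collected in the Appendix.

\section{Statistical Model}\label{sec2}

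Let $Y(x)=\theta+\varepsilon(x)$, $x\in[0,1]^d$, $d\ge2$, where
$\varepsilon$ is a centred Gaussian field with
\begin{equation}\label{cov}
\E\,\varepsilon(x)\varepsilon(y)=
\sigma^2\exp\Big(-\sum_{j=1}^d\alpha_j|x_j-y_j|\Big),\qquad \alpha_j>0.
\end{equation}
Any box can be reduced to the unit cube by rescaling the $\alpha_j$.
Following \citet{BS}, we call $\lambda:=\sum_j\alpha_j$ the \emph{skewed
size} of the design region. The parameters of interest are
$\gamma_j:=\log\alpha_j$. Taking logarithms does not affect D-efficiencies.

A \emph{fixed} design is a set of distinct points $x^1,\dots,x^n$. It is
\emph{monotonic} if all coordinates of $x^i$ increase strictly with $i$. In
a \emph{sequential} design, each new point is a measurable function of the
earlier observations and differs from the earlier points.

Let $M$ be the Fisher information matrix on
$\gamma=(\gamma_1,\dots,\gamma_d)$, with $\theta$, $\sigma$ and the design
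rule held fixed. We use the D-criterion $\Phi(M):=(\det M)^{1/d}$, which
satisfies $\Phi(M)\le\tr M/d$. Its suprema over the three classes of
$n$-point designs are denoted by $\Phi_\mon\le\Phi_\fix\le\Phi_\seq$. They
are taken at the true parameter, so our upper bounds cover locally optimal
designs. Adding points never reduces $M$, hence a construction may use fewer
than $n$ points.

Let $C$ be the correlation matrix of the field at $x^1,\dots,x^n$, and let
$X_j$ be the matrix with entries $\alpha_j|x^i_j-x^k_j|$. For a function
$\psi$, applied to $X_j$ entry by entry, write
\[
[\psi(x)]_j:=C^{-1/2}\big(C\circ\psi(X_j)\big)C^{-1/2},\qquad
A_j:=[-x]_j,\qquad B_j:=[x^2]_j,
\]
where $\circ$ is the entrywise product. For a fixed design the standard
Gaussian formula reads
\begin{equation}\label{info}
M_{jk}=\tfrac12\tr(A_jA_k).
\end{equation}
Logarithms are natural, $\preceq$ is the Loewner order, $e_j$ is the $j$th
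unit vector and $\mathbf 1$ is the vector of ones. The letters $c,c_1,c_2$
denote positive absolute constants, not always the same.

\section{Motivating example: monotonic sets and small grids}\label{sec3}

Along a monotonic set the sheet is an OU process with successive time gaps
$t_i=\sum_j\alpha_j(x^{i+1}_j-x^i_j)$. Let $p_i$ be the probability vector
formed by the $d$ terms of this sum divided by $t_i$. By the Markov
property the contributions of the steps add up to
\begin{equation}\label{mono}
M=\frac12\sum_{i=1}^{n-1}\varphi(t_i)\,p_ip_i^\top,\qquad
\varphi(t):=\frac{t^2}{\sinh^2t}\cdot\frac{1+e^{-2t}}2<1 .
\end{equation}
For $d=2$ this is Theorem 2 of \citet{BS}. In particular
$\tr M\le(n-1)/2$. The \emph{staircase} makes $\lfloor(n-1)/d\rfloor$ steps
$\delta e_j+\delta^2\mathbf 1$ for each $j$. Letting $\delta\to0$ gives
\begin{equation}\label{phimon}
\frac12\Big\lfloor\frac{n-1}d\Big\rfloor\le\Phi_\mon\le\frac{n-1}{2d}.
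\end{equation}

Now let $\mathcal D\subset\{0,1,2,\dots\}^d$ be a finite \emph{down-set},
that is, $z\in\mathcal D$ and $0\le z'\le z$ imply $z'\in\mathcal D$. Let
$s(z)\in\{0,1\}^d$ indicate the nonzero coordinates of $z$. By Lemma
\ref{collapse} below, the design $\delta\mathcal D$ satisfies
\begin{equation}\label{down}
M\longrightarrow\frac12\sum_{z\in\mathcal D}s(z)s(z)^\top
\qquad(\delta\to0).
\end{equation}
In the plane, the four vertices of a small square give $\Phi\to\sqrt3/2$,
whereas four points of a monotonic set give at most $3/4$. The reason is
that the mixed difference over the square is informative about both
parameters at once. More generally, the factorial design $\{0,\delta\}^k$,
with $k\le d$ and $n=2^k$, has
\begin{equation}\label{fact}
\tr M\longrightarrow\tfrac14\,n\log_2n .
\end{equation}
So a typical observation can serve about $\log n$ parameters. The question
is whether some other arrangement lets it serve many more.

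\section{Estimation of covariance parameters with fixed designs}
\label{sec4}

The following theorem shows that there is no such arrangement.

\begin{thm}\label{trace}
For all $n$, $d$ and $\alpha_1,\dots,\alpha_d$, every fixed design
satisfies
\[
\tr M\le\min\{nd/2,\ 3n\log n\}.
\]
\end{thm}

By \eqref{fact}, the constant $3$ cannot be replaced by a number below
$1/(4\log2)\approx0.36$. For down-sets in $\{0,1\}^d$ the limit of $2\,\tr M$
counts the edges of the cube inside $\mathcal D$, so Theorem \ref{trace} is
a Gaussian counterpart of the edge-isoperimetric inequality. Our proof is
modelled on the derivation of that inequality from Han's entropy inequality
\citep[Chapter 4]{BLM}. Since the matrices $A_j$ need not commute, Shannon
entropy is replaced by von Neumann entropy.

\begin{thm}\label{order}
Let $n\ge12d$. For all $\alpha_1,\dots,\alpha_d$,
\[
c\,\frac nd\min\Big\{d,\log\frac nd\Big\}\le\Phi_\fix\le
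3\,\frac nd\min\{d,\log n\},
\]
and the lower bound is attained by a union of small factorial designs. If
also $n\ge d^{1+\eta}$, then $\Phi_\mon/\Phi_\fix$ has exact order
$1/\min\{d,\log n\}$, with constants depending only on $\eta>0$.
\end{thm}

In a fixed dimension more can be said. The limit in \eqref{down} is the
information matrix of a spring balance weighing design \citep{Mood,HM}, and
the optimal value of that classical problem leads to the constant
\[
\kappa_d:=\big\lfloor (d+1)^2/4\big\rfloor\,(d+1)^{1/d-1}.
\]
Here $\kappa_2=2/\sqrt3$, $\kappa_3=4^{1/3}$, and $\kappa_d\sim d/4$ as
$d\to\infty$.

\begin{thm}\label{const}
Fix $d$ and $\alpha_1,\dots,\alpha_d$, and put
$b:=\min\{1,\max_j\alpha_j\}$. Then
\[
\frac1{(1+b)^2\kappa_d}\le\liminf_{n\to\infty}\frac{\Phi_\mon}{\Phi_\fix}
\le\limsup_{n\to\infty}\frac{\Phi_\mon}{\Phi_\fix}\le\frac1{\kappa_d}.
\]
For $d=2$ the lower limit is also at least $\sqrt{15}/6$.
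\end{thm}

Thus on every rectangle, and for all parameter values, the best monotonic
designs have asymptotic D-efficiency between $64\%$ and $87\%$ among all
fixed designs. As the skewed size tends to zero, this efficiency tends to
$\sqrt3/2$.

\section{Estimation of covariance parameters with sequential designs}
\label{sec5}

A locally optimal fixed design already uses the true parameter. A
sequential design can still do better, because it can also exploit the
realized values of the field.

\begin{thm}\label{seq}
For all $n$, $d$ and $\alpha_1,\dots,\alpha_d$, every sequential design
satisfies
\begin{equation}\label{seqtr}
\tr M\le n\min\{d,\ 3\lambda+11\log(2n)\}.
\end{equation}
If $n\ge12d$ and all $\alpha_j$ lie in an interval $[a,2a]$, then
\[
c_1\frac nd\min\Big\{d,\lambda+\log\frac nd\Big\}\le\Phi_\seq\le
c_2\frac nd\min\{d,\lambda+\log n\},
\]
and two stages of measurement suffice for the lower bound.
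\end{thm}

If moreover $n\ge d^{1+\eta}$, then $\Phi_\seq/\Phi_\fix$ has exact order
$1+\min\{d,\lambda\}/\log n$. In this range, sequential designs gain an
unbounded factor precisely when both the dimension and the skewed size are
large compared with $\log n$.

The two-stage design combines two classical devices, one-factor-at-a-time
perturbations \citep{Morris} and a step in the direction of ascent
\citep{BW}. The first stage perturbs each coordinate by about $1/d$
correlation lengths. Making all the favourable perturbations together leads
to a point where the field is of order $\sqrt d$ standard deviations above
its mean. The second stage measures how this peak decays along each axis.

\section{Estimation with unknown trend and variance}\label{sec6}

With correlated observations, a large Fisher information does not by itself
guarantee an accurate estimator. We therefore consider the minimax risk
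\[
\mathcal R_\bullet:=\inf\ \sup_{\alpha\in[a,2a]^d,\ \theta\in\mathbb R}\
\frac1d\sum_{j=1}^d\E(\widehat\gamma_j-\gamma_j)^2,
\qquad\bullet\in\{\mon,\fix,\seq\}.
\]
The infimum is over all estimators and all $n$-point designs of the given
class, with $a$ and $\sigma$ known. Put
\[
g_\mon(N):=1,\qquad g_\fix(N):=\min\{d,\log N\},\qquad
g_\seq(N):=\min\{d,ad+\log N\}.
\]

\begin{thm}\label{minimax}
Let $n\ge12d$ and $a>0$. For each of the three classes,
\[
\frac{c_1\,d}{n\,g_\bullet(n)}\le\mathcal R_\bullet\le
\frac{c_2\,d}{n\,g_\bullet(n/d)} .
\]
The lower bounds remain valid when $\theta$ is known. The upper bounds for
fixed and sequential designs remain valid when $\sigma$ is unknown.
\end{thm}

For $n\ge d^{1+\eta}$ the two sides differ by a factor depending only on
$\eta$. The D-criterion then gives the correct order of the estimation
error, and for fixed and sequential designs the nuisance parameters
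$\theta$ and $\sigma$ cost only a constant factor.

\section{Application to computer experiments}\label{sec7}

Deterministic computer experiments have many inputs and no measurement
error. \citet{LSW} argue that the sample size needed for prediction depends
on the total sensitivity of the output, whose role is played here by
$\lambda$. Table \ref{tab} shows its effect on parameter estimation. For
monotonic and fixed designs the order of the risk does not depend on
$\lambda$. For sequential designs a large $\lambda$ is an advantage.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Skewed size&Monotonic&Fixed&Sequential\\ \hline\hline
$\lambda\asymp1$ \ $(a=1/d)$&$1/d$&$1/(d\log d)$&$1/(d\log d)$\\ \hline
$\lambda\asymp d$ \ $(a=1)$&$1/d$&$1/(d\log d)$&$1/d^2$\\ \hline
\end{tabular}
\caption{Exact order of the minimax risk for $n=12d^2$.}
\label{tab}
\end{table}

Our constructions should be read as benchmarks. They contain nearly
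coincident points, so they rely on exact observations and on the validity
of \eqref{cov} at small distances. Their constants have not been optimized.

\section{Conclusions}\label{sec8}

We have bounded the information on the correlation parameters of an OU
sheet over all fixed and all sequential designs. For
$n\ge\max\{12d,d^{1+\eta}\}$ and comparable parameters, this determines the
order of the D-optimal value and of the minimax risk in each class.

Three problems are not solved here. For $n=d^{1+o(1)}$ our bounds contain
$\log(n/d)$ on one side and $\log n$ on the other. The best constant in
Theorem \ref{trace} is unknown. Finally, the exact limiting efficiency of
monotonic designs has been identified only in the limit of strong
correlation.

\appendix
\section{Appendix}

In the calculations we take $\theta=0$ and $\sigma=1$.

\subsection{Auxiliary results}

\begin{lem}\label{basic}
For any distinct points and every $j$:
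\begin{enumerate}
\item[(i)] $-\min\{1,\alpha_j\}I\preceq A_j\preceq I$;
\item[(ii)] $2A_j^2-A_j-I\preceq B_j\preceq2I$ \ and \
$A_j^2-\frac12B_j\preceq A_j+2\alpha_jI$;
\item[(iii)] $\tr B_j\le0$ \ and \ $\tr\,[x^2/(1+x)]_j\le0$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\omega_1,\dots,\omega_d$ be independent standard Cauchy variables and
put $v:=C^{-1/2}\big(\exp(\mathrm i\sum_j\omega_j\alpha_jx^k_j)\big)_{k\le n}$,
so that $\E\,vv^*=I$. Differentiating the Cauchy density
$t/(\pi(t^2+\omega^2))$ once and twice at $t=1$ gives
\[
A_j=\E\,(u\,vv^*),\qquad B_j=\E\big((2u^2-u-1)\,vv^*\big),\qquad
u:=\frac{\omega_j^2-1}{\omega_j^2+1}\in[-1,1].
\]
Hence $-I\preceq A_j\preceq I$ and $B_j\preceq2I$. Expanding
$\E(uv-A_jv)(uv-A_jv)^*\succeq0$ gives $A_j^2\preceq\E(u^2vv^*)$, which
proves the first inequality in (ii). That inequality implies
\begin{equation}\label{ab}
A_j^2-\tfrac12B_j\preceq\tfrac12(A_j+I)\preceq I .
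\end{equation}

The kernel $1-|s-t|$ is positive semidefinite on $[0,1]$. By the Schur
product theorem, so are $[\alpha_j-x]_j=\alpha_jI+A_j$ and
$[(\alpha_j-x)^2]_j=\alpha_j^2I+2\alpha_jA_j+B_j$. The first fact completes
(i). The second, together with $(I-A_j)(A_j+\alpha_jI)\succeq0$, gives
$A_j^2-\frac12B_j\preceq A_j+(\alpha_j+\frac12\alpha_j^2)I$. This completes
(ii) for $\alpha_j\le2$. For $\alpha_j>2$ use \eqref{ab} and
$A_j\succeq-I$.

For (iii), let $\omega$ be real and
$E:=\mathrm{diag}(\exp(\mathrm i\omega\alpha_jx^k_j))_{k\le n}$. The matrix
$C^{-1}ECE^*$ has positive eigenvalues with product one. So its trace,
which equals $\tr\,[\cos\omega x]_j$, is at least $n$. Thus
\[
\tr\,[1-\cos\omega x]_j\le0 ,
\]
a special case of an inequality of \citet{Fiedler}. Dividing by $\omega^2$
and letting $\omega\to0$ gives $\tr B_j\le0$. The function
$\psi(x)=x^2/(1+x)$ has $\psi(0)=\psi'(0)=0$ and
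$\psi''(x)=2(1+x)^{-3}=\int_0^\infty s^2e^{-s}e^{-sx}\,ds$. On $x\ge0$,
each $e^{-sx}$ is the cosine transform of a Cauchy density. Hence $\psi''$
is the cosine transform of an integrable function $\nu\ge0$, and
$\psi(x)=\int\omega^{-2}(1-\cos\omega x)\nu(\omega)\,d\omega$. The last
claim follows.
\end{proof}

We say that centred Gaussian vectors $Z^\delta$ of a fixed dimension
\emph{converge regularly} as $\delta\to0$ if their covariance matrices
converge to a positive definite limit, together with their gradients in
$\gamma$, locally uniformly in $\gamma$. In this case the information
matrices converge. By dominated convergence, so do $\E F(Z^\delta)$ and its
gradient, locally uniformly in $\gamma$, for every fixed measurable $F$ of
polynomial growth.

\begin{lem}\label{collapse}
The following vectors converge regularly.
\begin{enumerate}
\item[(i)] The increments of $Y$ along the staircase, divided by
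$\sqrt{2\delta}$. In the limit they are independent, with variance
$\alpha_j$ for a step in direction $j$.
\item[(ii)] For a finite down-set $\mathcal D$, the variables
$Z_z:=\big(\prod_{j:z_j>0}\Delta_j\big)Y(\delta z)$, $z\in\mathcal D$,
where $\Delta_jY(x):=(Y(x)-Y(x-\delta e_j))/\sqrt{2\delta}$. In the limit
they are independent, with variances $\exp(s(z)^\top\gamma)$.
\item[(iii)] For a finite set $F\subset[0,1]^{d-1}$, the fields
$\Delta_dY(u,r\delta)$, $u\in F$, for $r=1,\dots,R$. In the limit they are
$R$ independent centred OU sheets on $F$ with parameters
$\alpha_1,\dots,\alpha_{d-1}$ and variance $\alpha_d$.
\end{enumerate}
\end{lem}

\begin{proof}
Observe a process with covariance $e^{-|t|}$ at successive gaps $t_i$, and
divide its increments by $\sqrt{2\delta}$. The $i$th of these has variance
$(1-e^{-t_i})/\delta$. Its covariances with the starting value and with the
$k$th normalized increment are
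\[
-e^{-s}(1-e^{-t_i})/\sqrt{2\delta}\qquad\text{and}\qquad
-e^{-s}(1-e^{-t_i})(1-e^{-t_k})/(2\delta),
\]
where $s$ is the sum of the gaps lying in between. For gaps
$\alpha_j\delta$ or $\alpha_j\delta+\lambda\delta^2$, the variance tends to
$\alpha_j$ and the covariances tend to zero, together with their gradients.
This proves (i). The covariance matrices in (ii) and (iii) are principal
submatrices of Kronecker products of such matrices and, in (iii), of the
correlation matrix on $F$.
\end{proof}

The variables in (ii) are an invertible linear transform of the
observations on $\delta\mathcal D$, and the transform is free of $\gamma$.
This proves \eqref{down}.

Finally, let $T_1,\dots,T_d$ be statistics with finite variances and let
$J:=(\partial\E T_j/\partial\gamma_k)_{j,k}$. The multivariate Cram\'er-Rao
inequality and Hadamard's determinant inequality give
\begin{equation}\label{cr}
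(\det J)^2\le\det M\cdot\prod_{j=1}^d\Var\,T_j .
\end{equation}

\subsection{Proof of Theorem \ref{trace}}

The bound $nd/2$ follows from \eqref{info} and Lemma \ref{basic}(i).

For a positive semidefinite matrix $\rho$ of trace one, let
$H(\rho):=-\tr(\rho\log\rho)\ge0$. We use the strong subadditivity theorem
of \citet{LR}. It states that if $\rho$ acts on a tensor product of three
finite-dimensional spaces, then
\[
H(\rho)+H(\rho_2)\le H(\rho_{12})+H(\rho_{23}),
\]
where the subscripts list the factors retained after taking partial traces.

\medskip\noindent\emph{Step 1: an entropy inequality.} Write
\[
e^{-|x|}=\frac1{1+|x|}\cdot(1+|x|)e^{-|x|}.
\]
Both factors are correlation functions on the line: the first is a mixture
of exponentials and the second is the Mat\'ern function of order $3/2$. Let
$L_j$ be the matrix $1/(1+X_j)$, formed entrywise. For $1\le j\le d$ choose
vectors $\phi_{1j},\dots,\phi_{nj}\in\mathbb R^n$ with Gram matrix $L_j$.
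Choose also $\phi_{10},\dots,\phi_{n0}\in\mathbb R^n$ whose Gram matrix is
the entrywise product of the $d$ Mat\'ern factors. Then the vectors
$f_i:=\phi_{i0}\otimes\phi_{i1}\otimes\dots\otimes\phi_{id}$ have Gram
matrix $C$, and
\[
P:=\sum_{i,k}(C^{-1})_{ik}\,f_if_k^\top
\]
is the orthogonal projection onto their span. So $\rho:=P/n$ has entropy
$\log n$.

Let $Q_j$ be the partial trace of $P$ over factor $j$. Strong subadditivity
for the three groups of factors $\{j\}$, $\{0,\dots,j-1\}$ and
$\{j+1,\dots,d\}$ gives
\[
H(\rho)-H(Q_j/n)\le H(\rho_{0,\dots,j})-H(\rho_{0,\dots,j-1}).
\]
Since $\tr Q_j=n$, the left side equals $n^{-1}\tr(Q_j\log Q_j)$. The right
sides sum to $H(\rho)-H(\rho_0)\le\log n$. Therefore
\begin{equation}\label{han}
\sum_{j=1}^d\tr(Q_j\log Q_j)\le n\log n .
\end{equation}

\medskip\noindent\emph{Step 2: entropy controls information.} Fix $j$ and
let $u_i$ be $f_i$ with factor $j$ deleted. The Gram matrix of the $u_i$ is
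$K:=C\circ(1+X_j)$, and $Q_j=\sum_{i,k}(C^{-1}\circ L_j)_{ik}u_iu_k^\top$.
Hence $Q_j$ has the same nonzero eigenvalues as $K(C^{-1}\circ L_j)$, which
is similar to $UW$, where
\[
U:=[1+x]_j=I-A_j,\qquad W:=C^{1/2}(C^{-1}\circ L_j)C^{1/2}.
\]
Here $0\preceq U\preceq2I$ and $W\succeq0$. Moreover
$\tr W=\tr\,[1/(1+x)]_j$, so Lemma \ref{basic}(iii) gives
\begin{equation}\label{uw}
\tr(UW)=\tr Q_j=n,\qquad
\tr U+\tr W-2n=\tr\,[x^2/(1+x)]_j\le0 .
\end{equation}
Put $V:=(I+U)/2$. The number $\tr\,Q_j^{1/2}$ is the trace norm of
$W^{1/2}U^{1/2}=(W^{1/2}V^{1/2})(V^{-1/2}U^{1/2})$. The trace norm of a
product is at most the product of the Frobenius norms. With \eqref{uw} this
yields
\[
2\,\tr\,Q_j^{1/2}\le\tr(WV)+\tr(UV^{-1})
\le\tr\Big(\tfrac12(3I-U)+2U(I+U)^{-1}\Big).
\]
For $q\ge0$ we have $q\log q\ge2q-2\sqrt q$, and for $0\le u\le2$ we have
\[
2-\frac{3-u}2-\frac{2u}{1+u}=\frac{(1-u)^2}{2(1+u)}\ge\frac{(1-u)^2}6 .
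\]
Consequently
\[
\tr(Q_j\log Q_j)\ge2n-2\,\tr\,Q_j^{1/2}\ge\tfrac16\tr A_j^2=\tfrac13M_{jj}.
\]
Summing over $j$ and using \eqref{han} completes the proof. \proofend

\subsection{Proof of Theorem \ref{order}}\label{pf2}

The upper bound follows from Theorem \ref{trace}. For the lower bound put
\[
k:=\min\big\{d-1,\lfloor\log_2(n/d)\rfloor-2\big\},\qquad
R:=\big\lfloor nk/(2^{k+2}d)\big\rfloor .
\]
Since $n\ge12d$, we have $k\ge\frac14\min\{d,\log(n/d)\}$, $k\ge1$, $R\ge1$
and $R2^k\ge nk/(8d)$.

Cover $\{1,\dots,d\}$ by $\lceil d/k\rceil$ sets $S$ of size $k$, and for
each of them pick an index $i\notin S$. The \emph{box} of $S$ consists of
the $z$ with $z_j\in\{0,1\}$ for $j\in S$, with $0\le z_i\le R$, and with
all other coordinates zero. The union $\mathcal D$ of the boxes is a
down-set with at most $4dR2^k/k\le n$ points.

Given $j$, take a box with $j\in S$ and keep its $R2^k$ points with
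$z_i\ge1$. Let $T_j$ be the average of $\log Z_z^2$ over those with $z_j=1$
minus the average over those with $z_j=0$. In the limit of Lemma
\ref{collapse}(ii), the variables $\log Z_z^2-s(z)^\top\gamma$ are
independent copies of $\log\chi_1^2$, whose variance is $\pi^2/2$. Hence,
in the limit,
\begin{equation}\label{tj}
\E T_j=\gamma_j,\qquad
\Var\,T_j=\frac{2\pi^2}{R2^k}\le\frac{16\pi^2d}{nk}.
\end{equation}
By \eqref{cr}, the limiting information matrix has
$\Phi\ge nk/(16\pi^2d)$. So $\delta\mathcal D$ attains the lower bound for
small $\delta$.

If $n\ge d^{1+\eta}$, then $\log(n/d)\ge\frac\eta{1+\eta}\log n$, and the
last claim follows from \eqref{phimon}. \proofend

\subsection{Proof of Theorem \ref{const}}

By \eqref{phimon}, $\Phi_\mon/n\to1/(2d)$, so we only need to bound
$\Phi_\fix$. For every positive definite $G$, the arithmetic-geometric mean
inequality gives
\begin{equation}\label{amgm}
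\Phi(M)\le\tr(GM)\big/\big(d\,(\det G)^{1/d}\big).
\end{equation}
Take $G:=(d+1)I-\mathbf 1\mathbf 1^\top$, which has determinant
$(d+1)^{d-1}$. Put $q(u):=u^\top Gu$ and $m:=\lfloor(d+1)^2/4\rfloor$. At a
vertex of $[0,1]^d$ with $k$ ones, $q=k(d+1-k)\le m$. By convexity,
$q\le m$ on $[0,1]^d$. Since $\sqrt q$ is a norm, splitting $u$ into its
positive and negative parts gives $q\le(1+b)^2m$ on $[-b,1]^d$.

Embed the design in the grid generated by its coordinates. Let
$\widetilde C$ and $\widetilde A_j$ be the matrices of this grid, and write
$C=E^\top\widetilde CE$ with a selection matrix $E$. As $\widetilde C$ is a
Kronecker product, $\widetilde A_j$ acts on the $j$th factor only. So the
$\widetilde A_j$ commute, and their spectra lie in $[-b,1]$ by Lemma
\ref{basic}(i). The matrix $V:=\widetilde C^{1/2}EC^{-1/2}$ is an isometry,
and $A_j=V^\top\widetilde A_jV$. Now $q$ is a sum of squares of linear
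forms, and $(V^\top NV)^2\preceq V^\top N^2V$ for symmetric $N$. Hence
\[
2\,\tr(GM)=\tr\,q(A_1,\dots,A_d)\le
\tr\big(V^\top q(\widetilde A_1,\dots,\widetilde A_d)V\big)\le(1+b)^2mn .
\]
By \eqref{amgm}, $\Phi_\fix\le(1+b)^2\kappa_d\,n/(2d)$.

Conversely, let $\mu$ be the uniform distribution on the vectors
$s\in\{0,1\}^d$ whose number $k$ of ones is $\lfloor(d+1)/2\rfloor$ or
$\lceil(d+1)/2\rceil$. Under $\mu$ the mean of $k(d+1-2k)$ is zero. This
says that the diagonal entries of $\int ss^\top d\mu$ are twice the
off-diagonal ones. Since $q=m$ on the support of $\mu$, we obtain
\[
\int ss^\top d\mu=\frac m{d(d+1)}\,(I+\mathbf 1\mathbf 1^\top),\qquad
\Phi\Big(\int ss^\top d\mu\Big)=\frac{\kappa_d}d .
\]
For each $s$ in the support, take the integer grid starting at the origin
with $\lfloor(n\mu(s))^{1/k}\rfloor$ levels in each of the $k$ directions of
$s$. The union of these grids is a down-set with at most $n$ points, and at
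least $(1-o(1))n\mu(s)$ of them have $s(z)=s$. By \eqref{down},
$\liminf\Phi_\fix/n\ge\kappa_d/(2d)$.

For $d=2$ take instead
$G:=\left(\begin{smallmatrix}4&-1\\-1&4\end{smallmatrix}\right)$. Parts
(ii) and (iii) of Lemma \ref{basic} give $2\,\tr A_j^2\le n+\tr A_j$, so
\[
\tr(GM)=2\,\tr A_1^2+2\,\tr A_2^2-\tr(A_1A_2)
\le3n-\tr\big((I-A_1)(I-A_2)\big)\le3n .
\]
By \eqref{amgm}, $\Phi_\fix\le3n/(2\sqrt{15})$, which gives the last claim.
\proofend

\subsection{Proof of Theorem \ref{seq}}\label{pf4}

We need one more lemma. The first half of its proof adapts the M\"obius
inversion argument used by \citet{DST} for noisy population recovery.

\begin{lem}\label{sum}
For any $n$ distinct points,
$\sum_jA_j\preceq\big(\lambda+11\log(2n)\big)I$.
\end{lem}

\begin{proof}
We first show that for at most $n$ distinct finite sets $z_i$ and real
numbers $v_i$,
\begin{equation}\label{cube}
\sum_{i,k}v_iv_k\,4^{-|z_i\triangle z_k|}\ge(2n)^{-3}\sum_iv_i^2 .
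\end{equation}
Assume that $|v_1|$ is the largest. Replacing each $z_i$ by
$z_i\triangle z_1$, assume also that $z_1=\emptyset$. Define vectors indexed
by sets $S$ through $f_z(S):=4^{-|z|}15^{|S|/2}$ for $S\subset z$, and
$f_z(S):=0$ otherwise. Then
$\langle f_z,f_{z'}\rangle=4^{-|z\triangle z'|}$. Call $z_i$ \emph{small} if
$2^{|z_i|}\le2n$, and let $\mathcal F$ be the family of all subsets of the
small $z_i$. Put $w(S):=(-1)^{|S|}15^{-|S|/2}$ on $\mathcal F$ and
$w(S):=0$ elsewhere. Then $|w|^2\le|\mathcal F|\le2n^2$ and
\[
\langle w,f_z\rangle=4^{-|z|}\sum_{S\subset z,\ S\in\mathcal F}(-1)^{|S|}.
\]
This equals $1$ for $z_1$ and $0$ for the other small $z_i$. For the
remaining $z_i$ its modulus is at most $2^{-|z_i|}<1/(2n)$. So
$|\langle w,\sum_iv_if_{z_i}\rangle|\ge|v_1|/2$, and \eqref{cube} follows
from the Cauchy-Schwarz inequality.

Let $C(t)$ be the correlation matrix with all $\alpha_j$ multiplied by $t$.
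Under $\E_t$, let $\mathcal P$ be a Poisson process on
$\{1,\dots,d\}\times[0,1]$ with intensity $t\alpha_j$ on the $j$th
interval. Put $z_i:=\{(j,s)\in\mathcal P:s<x^i_j\}$. Then
$|z_i\triangle z_k|$ is Poisson with mean $t\sum_j\alpha_j|x^i_j-x^k_j|$,
whence
\[
C(t)_{ik}=\E_t\,\mathbb I\{z_i=z_k\},\qquad
C(1)_{ik}=\E_{4/3}\,4^{-|z_i\triangle z_k|}.
\]
Apply \eqref{cube} after adding up the coefficients of equal sets, and take
expectations. This gives $C(4/3)\preceq(2n)^3C(1)$.

Fix $v\ne0$. Conditioning on the number of points of $\mathcal P$ shows
that $e^{t\lambda}v^\top C(t)v$ is a power series in $t$ with nonnegative
coefficients. Its logarithm is therefore convex in $\log t$. Comparing the
derivative at $t=1$ with the chord to $t=4/3$ gives
\[
\lambda+\frac{v^\top C'(1)v}{v^\top C(1)v}\le
\frac{\lambda/3+3\log(2n)}{\log(4/3)}\le2\lambda+11\log(2n).
\]
Since $\sum_jA_j=C^{-1/2}C'(1)C^{-1/2}$, the lemma follows.
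\end{proof}

\noindent\emph{Upper bounds.} For a sequential design, the density of the
observation vector $y$ is the product of the successive Gaussian
conditional densities. It thus equals the $N(0,C)$ density, with $C$
evaluated at the realized points. Put $\xi:=C^{-1/2}y$. Then $|\xi|^2$ is
the sum of the squared standardized innovations, so it has the $\chi^2_n$
distribution.

Let $p_t$ be the density when $\alpha_j$ is replaced by $t\alpha_j$. At
$t=1$,
\[
(\log p_t)'=\tfrac12(\xi^\top A_j\xi-\tr A_j),\qquad
-(\log p_t)''=\tfrac12\tr(B_j-A_j^2)+\xi^\top(A_j^2-\tfrac12B_j)\xi .
\]
By Lemma \ref{basic}(i), the correlation matrix stays between $\frac34C$
and $\frac43C$ for $t\in[\frac34,\frac43]$. As $A_j$ and $B_j$ are bounded,
$p_t$ and its first two derivatives are dominated there by a constant,
depending on $n$, times $(1+|\xi|^4)e^{|\xi|^2/8}p_1$. The factor
multiplying $p_1$ has a finite second moment. So differentiation under the
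integral is permitted, and \eqref{cr} applies to sequential designs as
well.

In particular $\E\,\xi^\top A_j\xi=\E\,\tr A_j$ and
$M_{jj}=-\E(\log p_t)''$. Since $\tr B_j\le0$, inequality \eqref{ab} and
Lemma \ref{basic}(ii) give
\[
M_{jj}\le\E\,\xi^\top(A_j^2-\tfrac12B_j)\xi
\le\min\{n,\ \E\,\tr A_j+2\alpha_jn\}.
\]
Summing over $j$ and applying Lemma \ref{sum} to the realized points proves
\eqref{seqtr}, and with it the upper bound on $\Phi_\seq$.

\medskip\noindent\emph{The two-stage design.} Put $\bar a:=\min\{a,1\}$.
Then
\[
\min\{d,\lambda+\log(n/d)\}\le2\bar ad+\min\{d,\log(n/d)\}.
\]
If $ad<1$, or if $d$ is below an absolute constant $d_0$, then $\bar ad$ is
bounded and Theorem \ref{order} already gives the lower bound. It remains
to show that $\Phi_\seq\ge c\bar an$ when $ad\ge1$ and $d\ge d_0$.

Put $h:=1/(ad)$ and $\ell:=\bar a/a$, both at most one. Consider the
following procedure for a centred OU sheet $Z$ in $d-1$ variables.
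\begin{enumerate}
\item Observe $Z(0)$ and all $Z(he_k)$. Let $S:=\{k:Z(he_k)>Z(0)\}$.
\item For each $j<d$ put $u^j:=h\sum_{k\in S\setminus\{j\}}e_k$, and observe
$D_j:=Z(u^j)$ and $N_j:=Z(u^j+\ell e_j)$.
\end{enumerate}
Apply it to each of the $R:=\lfloor n/(12d)\rfloor$ fields of Lemma
\ref{collapse}(iii), with $F=\{0,h,\ell\}^{d-1}$. This takes at most $6dR$
values of $Y$. Let $\bar D_j$ and $\bar N_j$ be the averages over the $R$
fields. To obtain $\bar D_d$ and $\bar N_d$, do the same with the
coordinates $1$ and $d$ interchanged. At most $n$ points are used in all.

We analyse the limit $\delta\to0$, in which the $R$ fields are independent.
The procedure commutes with rescaling of $Z$, so we may take its variance
to be one. Put $q_k:=e^{-\alpha_kh}$ and $p_k:=(1-q_k^2)^{1/2}$. Then
$1/d\le p_k^2\le4/d$, \ $\prod_kq_k\ge e^{-2}$ and $\sum_k(1-q_k)\le2$. The
variables $\xi_0:=Z(0)$ and $\xi_k:=(Z(he_k)-q_k\xi_0)/p_k$ are independent
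and standard normal. Regression on them gives
\[
D_j=\Pi\,\xi_0+\sum_{k\in S\setminus\{j\}}\frac\Pi{q_k}\,p_k\xi_k+\zeta,
\qquad\Pi:=\prod_{k\in S\setminus\{j\}}q_k ,
\]
where, given the first stage, $\zeta$ is centred normal with variance at
most one. Here $\Pi$ and the factors $\Pi/q_k$ lie in $[e^{-2},1]$, and
$k\in S$ exactly when $p_k\xi_k>(1-q_k)\xi_0$. So, whether or not $k\in S$,
the contribution of each $k\ne j$ to the sum is at least
$e^{-2}p_k\xi_k^+-(1-q_k)|\xi_0|$. Hence
\[
D_j\ge e^{-2}\sum_{1\le k<d,\ k\ne j}p_k\xi_k^+-3|\xi_0|+\zeta .
\]
The right side has variance at most $14$ and mean at least
$e^{-2}(d-2)/\sqrt{2\pi d}-3$. Choose $d_0$ so that this mean is at least
$\sqrt d/20$ for $d\ge d_0$. By Chebyshev's inequality,
\begin{equation}\label{peak}
\E\bar D_j\ge\sqrt d/20,\qquad
\mathsf P\big(\bar D_j<\sqrt d/40\big)\le c/(Rd).
\end{equation}

Let $r_j:=e^{-\alpha_j\ell}\in[e^{-2\bar a},e^{-\bar a}]$. On the face
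$\{u_j=0\}$, the field $Z(u+\ell e_j)-r_jZ(u)$ has variance $1-r_j^2$ and is
independent of all values of $Z$ on that face. Those values determine
$u^j$. Therefore
\begin{equation}\label{res}
T_j:=\bar N_j-r_j\bar D_j\quad\text{satisfies}\quad\E T_j=0,\qquad
\Var\,T_j=\frac{1-r_j^2}R\le\frac{4\bar a}R .
\end{equation}
Freeze $r_j$ in $T_j$ at the true parameter. Under another parameter
$\gamma'$, the mean of $T_j$ is $(r_j(\gamma')-r_j)\E_{\gamma'}\bar D_j$.
Its gradient at $\gamma$ is $-\alpha_j\ell r_j\E\bar D_j\,e_j$. So $J$ is
diagonal, and by \eqref{peak} and \eqref{res},
\[
J_{jj}^2\big/\Var\,T_j\ge c\,\bar aRd\ge c\,\bar an/24 .
\]
Each $T_j$ is a fixed function, of linear growth, of a regularly converging
vector. Thus $J$ and the variances for $\delta>0$ converge to the values
just computed, and \eqref{cr} gives $\Phi_\seq\ge c\bar an$. \proofend

\subsection{Proof of Theorem \ref{minimax}}

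We use the van Trees inequality \citep{GL}. For a real parameter whose
prior density is smooth on a compact interval, vanishes at its endpoints
and has Fisher information $I_0$, the Bayes squared error of any estimator
is at least $1/(\bar I+I_0)$. Here $\bar I$ is the prior mean of the
information in the data.

Fix $\theta$ and $\sigma$. Give the $\gamma_j$ independent squared-cosine
priors on $[\log a,\log2a]$, so that $I_0=4\pi^2/\log^22$. Apply the
inequality to each $\gamma_j$ given the others, and then use Jensen's
inequality. For any design and estimator, the Bayes risk is at least
\[
\big(d^{-1}\sup\nolimits_{\alpha\in[a,2a]^d}\tr M+I_0\big)^{-1}.
\]
By \eqref{mono}, Theorem \ref{trace} and \eqref{seqtr}, we have
$\tr M\le c\,n\,g_\bullet(n)$ in each class. Since $n\,g_\bullet(n)/d\ge1$,
the lower bounds follow.

For the upper bounds, all estimators are truncated to $[\log a,\log2a]$.
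They are then bounded functions of the vectors in Lemma \ref{collapse}, so
their risks converge uniformly on $[a,2a]^d$ as $\delta\to0$. It suffices
to bound the limiting risks and then choose $\delta$ depending on $n$, $d$
and $a$.

For monotonic designs take the staircase. Average the logarithms of the
squared normalized increments in direction $j$ and subtract
$\E\log\chi_1^2$. The limiting risk is at most
$\pi^2/(2\lfloor(n-1)/d\rfloor)$.

For fixed designs use the statistics $T_j$ of Section \ref{pf2}. The bound
follows from \eqref{tj}.

For sequential designs it suffices, as in Section \ref{pf4}, to attain risk
$c/(\bar an)$ when $ad\ge1$ and $d\ge d_0$. Let $\widehat r_j$ be
$\bar N_j/\bar D_j$ truncated to $[e^{-2\bar a},e^{-\bar a}]$, and put
$\widehat\gamma_j:=\log(-\ell^{-1}\log\widehat r_j)$. On that interval this
map has Lipschitz constant at most $e^2/\bar a$. Hence
$|\widehat\gamma_j-\gamma_j|\le40e^2|T_j|/(\bar a\sqrt d)$ whenever
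$\bar D_j\ge\sqrt d/40$, and the error never exceeds $\log2$. By
\eqref{peak} and \eqref{res}, the limiting risk is at most
$c/(\bar aRd)\le24c/(\bar an)$.

All three procedures use only differences of $Y$, so their risks do not
depend on $\theta$. The last two are also unchanged when $Y$ is multiplied
by a positive constant, so they do not require $\sigma$. \proofend

\end{document}
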